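\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}

\title{A Short Convergence Proof for Adversarial Training of Kernel SVM\\ via Conditioning on the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adv-SVM algorithm of Wu, Hu and Gu trains a robust kernel SVM by sampling one example and one random feature per step. Their main result is that its pointwise mean squared error is $O(1/t)$ for diminishing stepsizes, and nearly so for a suitable constant stepsize. Their proof passes through seven lemmas. We derive both rates from one short lemma about a single step. Given the data, the iterate is an unbiased estimate of a kernel expansion, and its variance obeys the same recursion as the squared error of that expansion. The argument needs no expansion coefficients and no upper bound on the iterates. It covers the full range of stepsizes, has explicit constants, and does not require the hinge loss to stay positive. The original statements leave one norm and two constants unspecified. We specify them and show by examples that they cannot be chosen arbitrarily.
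\end{abstract}

\section{Introduction}

Adversarial training fits a classifier to the worst perturbation of each training example. For kernel SVM, perturbations in the feature space lead to a convex problem. Wu, Hu and Gu \cite{whg} solve it with doubly stochastic gradients (DSG) and call the method adv-SVM. Their Theorem~3 bounds the error for stepsizes $\theta/t$ with $\frac12<\theta\le1$. Their Theorem~4 treats constant stepsizes $\eta\in(0,1)$.

Their analysis follows Dai et al.\ \cite{dai}. It writes the iterate as a weighted sum of all past gradients, estimates the weights $a_t^i$, and uses these estimates to bound both the feature noise and the size of the iterates. This is done once for each stepsize rule. We know of no other proof for adv-SVM. The route also has a gap: it uses $|a_t^i|\le\theta/t$, whereas for zero perturbation radius and $\theta<1$ one already has $|a_2^1|=\theta(1-\theta/2)>\theta/2$.

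In this paper we show that the weights are not needed (Table~\ref{tab}). First, the scalars in the update depend only on the data, so after conditioning on the data the variances simply add. Second, keeping the ridge term apart from the loss turns each step into a contraction by $1-\gamma_t$ plus a bounded term, whatever the size of the iterate. For $\gamma_t\le\frac23$ these two facts give an upper bound $U_t$ on the error with
\begin{equation}\label{eq:main}
U_{t+1}\le(1-\gamma_t)^2U_t+\gamma_t^2\sigma^2 ,
\end{equation}
which is the recursion for the mean squared error of a running average.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Ingredient}&\textbf{Wu, Hu and Gu}&\textbf{This paper}\\
\midrule
Lemmas&7&1\\
Estimates on products of shrinkage factors&yes&no\\
Upper bound on the iterates&yes&no\\
Separate lemmas for each stepsize rule&yes&no\\
Hinge loss assumed positive&yes&no\\
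\bottomrule
\end{tabular}
\caption{What the two proofs use.}\label{tab}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We give a self-contained proof of both convergence theorems, with explicit bounds that imply the bounds of \cite{whg}.
\item We weaken the lower bound assumed on the norm of the iterates, and we allow the hinge loss to vanish.
\item We make the statements precise. A random feature iterate need not have a finite kernel norm, and the constants $\beta_0$ and $c$ of \cite{whg} are given no values. We use the norm on which the proof in \cite{whg} relies, and also treat the iterate's own norm when the features are square integrable in the kernel space. We give admissible $\beta_0$ and $c$. The theorems are false if read as holding for all values of these constants (Section~\ref{sec:ex}).
\end{itemize}

\section{Related Work}

Our tools are standard, and the simplification lies in how they are combined. The closest sources are these.
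\begin{itemize}
\item \textbf{Doubly stochastic gradients.} Dai et al.\ \cite{dai} introduced DSG, based on the random features of \cite{rr}. The comparison of $f_t$ with a kernel expansion $h_t$ is theirs. Li and P\'oczos \cite{lp} describe $h_t$ as the mean of $f_t$ over the features. Lin and Rosasco \cite{lr} use an exact bias--variance decomposition for the square loss. All three work with the unrolled iteration.
\item \textbf{Stochastic subgradient methods.} Expanding a squared distance and solving the resulting recursion by induction is classical \cite{njls}. The update is written as shrinkage plus a loss step in Pegasos \cite{peg}, and Lacoste-Julien, Schmidt and Bach \cite{lsb} use this form to bound the iterates. We center it at the optimum instead. For constant stepsizes we balance a transient and a stationary term, as \cite{whg} does following \cite{hog}.
\item \textbf{Robust kernel machines.} The link between feature space perturbations and norm penalties is due to Xu, Caramanis and Mannor \cite{xcm}. More recent work \cite{rib,yad} trains robust kernel machines with other algorithms.
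\end{itemize}

\section{Background}

\subsection{Random Feature Approximation}
Let $k$ be a positive definite kernel on $\cX$. Let $\cH$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$, so that $h(x)=\langle h,k(x,\cdot)\rangle$. Random features $\phi_\omega$ satisfy
\[
k(x,x')=\E_\omega k_\omega(x,x'),\qquad k_\omega(x,x'):=\phi_\omega(x)\phi_\omega(x').
\]
For vector-valued features the product is the inner product.

\subsection{Adversarial Training on Kernel SVM}
Let $\mathbb P$ be the uniform distribution on a finite training set with labels $\pm1$. Fix $C>0$, a feature space radius $\epsilon'\ge0$, and an offset $b$, which adv-SVM does not update. By Cauchy--Schwarz,
\[
m(h;x,y):=\max_{\|\delta\|\le\epsilon'}\bigl(1-y\langle h,k(x,\cdot)+\delta\rangle-yb\bigr)=1-yh(x)+\epsilon'\|h\|-yb .
\]
The objective is
\begin{equation}\label{eq:obj}
R(h)=\tfrac12\|h\|^2+L(h),\qquad L(h)=C\,\E_{(x,y)\sim\mathbb P}\,\ell\bigl(m(h;x,y)\bigr),
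\end{equation}
with the hinge $\ell(u)=[u]_+$. Since \cite{whg} restricts attention to positive hinge loss, we also allow $\ell(u)=u$, and one proof serves both choices. In both cases $\ell$ is convex, nondecreasing and $1$-Lipschitz. Hence $L$ is convex and continuous, and $R$ has a unique minimizer $f_*\in\cH$.

\section{Learning Strategy of adv-SVM}

\paragraph{Update Rules.}
Start from $f_1=h_1=0$. At step $t$ draw $(x_t,y_t)\sim\mathbb P$ and $\omega_t$, independently of each other and of the past, and set
\begin{align}
f_{t+1}&=q_tf_t+\gamma_ts_tCy_t\,k_{\omega_t}(x_t,\cdot),\label{eq:f}\\
h_{t+1}&=q_th_t+\gamma_ts_tCy_t\,k(x_t,\cdot),\label{eq:h}
\end{align}
where
\[
s_t=\ell'\bigl(m(h_t;x_t,y_t)\bigr)\in\{0,1\},\qquad
q_t=1-\gamma_t\Bigl(1+\frac{s_t\epsilon'C}{\|h_t\|}\Bigr).
\]
Here $\ell'$ is the left derivative, and a quotient by a zero norm is read as zero. The stepsize is either $\gamma_t=\theta/t$ with $\theta\in(\frac12,1]$, or $\gamma_t=\eta\in(0,1)$.

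With $s_t=1$ these are the updates (9) and (10) of \cite{whg}. The positivity restriction made there is covered in either of its senses. If the hinge loss is positive along the iterates, take $\ell(u)=[u]_+$, and then $s_t=1$. If it is positive at the optimum, take $\ell(u)=u$. Again $s_t=1$, and the two convex objectives agree near that optimum, so they have the same minimizer.

\paragraph{The Norm in the Update.}
The norm in $q_t$ is printed as $\|f_t\|_2$ in \cite{whg}, although $f_t$ may lie outside $\cH$. The proof there uses it as $\|h_t\|$: the strong convexity step takes the mean update direction of $h_t$ to be the gradient of $R$ at $h_t$. We adopt this meaning. By \eqref{eq:h}, updating $\|h_t\|^2$ takes $t$ kernel evaluations at the sampled points, the same order as evaluating $f_t$ once. Remark~\ref{rem:lit} treats the literal norm $\|f_t\|$.

\section{Convergence Analysis}

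We state the assumptions and results here. Appendix~\ref{app:main} contains the whole proof of the lemma and the two theorems.

\begin{assumption}[Kernel]\label{a1}
$k(x,x')\le\kappa$ for all $x,x'$, where $\kappa>0$.
\end{assumption}
\begin{assumption}[Features]\label{a2}
$|k_\omega(x,x')|\le\phi$ for all $x,x',\omega$.
\end{assumption}
\begin{assumption}[Norm of the iterates]\label{a3}
Almost surely, $\|h_t\|\ge\min\{1,2\gamma_t\}\,\epsilon'C$ for all $t\ge2$.
\end{assumption}

The first two are those of \cite{whg}. Its third assumption is phrased through a spectral radius, but it enters the proof only as the lower bound $\epsilon'C$ on the norm of the iterates. Assumption~\ref{a3} is weaker than that bound. This matters for small constant stepsizes, because $\|h_2\|\le\eta C\sqrt\kappa$, so the bound $\epsilon'C$ forces $\eta\ge\epsilon'/\sqrt\kappa$.

From now on Assumptions~\ref{a1}--\ref{a3} are in force and $x\in\cX$ is arbitrary. Put
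\[
A_t=\E\|h_t-f_*\|^2,\qquad D_t=\E|f_t(x)-h_t(x)|^2,\qquad \sigma^2=C^2\kappa(4\kappa+\phi).
\]

\begin{lemma}[One step]\label{lem}
Let $r_t=\max\{1-\gamma_t,\,2\gamma_t-1\}$. Then $D_1=0$, $A_1\le C^2\kappa$, and for all $t\ge1$,
\begin{align}
\E|f_t(x)-f_*(x)|^2&\le U_t:=\kappa A_t+D_t,\label{eq:U}\\
D_{t+1}&\le r_t^2D_t+\gamma_t^2C^2\kappa\phi,\label{eq:D}\\
A_{t+1}&\le(1-\gamma_t)^2A_t+4\gamma_t^2C^2\kappa.\label{eq:A}
\end{align}
\end{lemma}

\subsection{Convergence Analysis on Diminishing Stepsize}

The constants in Theorem~3 of \cite{whg} are $Q_0=C\theta(\kappa+\phi)$,
\[
\beta=C^2\theta^2(\kappa+\epsilon'+\theta\sqrt\kappa)^2,\qquad
Q_1=\max\Bigl\{\|f_*\|,\ \frac{\beta_0+\sqrt{\beta_0^2+4(2\theta-1)\beta}}{2(2\theta-1)}\Bigr\},
\]
where $\beta_0$ is an unspecified positive constant.

\begin{theorem}[Convergence in expectation]\label{t1}
Let $\gamma_t=\theta/t$ with $\theta\in(\frac12,1]$. For all $t\ge1$,
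\begin{equation}\label{eq:t1}
\E|f_{t+1}(x)-f_*(x)|^2\le\frac{\theta^2\sigma^2}{(2\theta-1)\,t}.
\end{equation}
In particular, for every $\beta_0\ge\theta\sigma/\sqrt\kappa$,
\begin{equation}\label{eq:t1b}
\E|f_{t+1}(x)-f_*(x)|^2\le\frac{2Q_0^2}{t}+\frac{2\kappa Q_1^2}{t}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:beta}
For $\ell(u)=u$, the bound \eqref{eq:t1b} holds for every $\beta_0>0$ if $\theta\ge\frac34$. The same is true for all $\theta\in(\frac12,1]$ if $\kappa=1$ and $\phi\le2$, as for the random Fourier features used in \cite{whg}.
\end{remark}

\subsection{Convergence Analysis on Constant Stepsize}

The constants in Theorem~4 of \cite{whg} are $e_1=\|f_*\|^2$ and $B=\frac12C(\kappa+\epsilon'+\sqrt\kappa/c)^2$. There $c\in(0,1)$ is introduced only through an upper bound $1/c$ on a sum of weights, so it may be decreased freely.

\begin{theorem}[Convergence in expectation]\label{t2}
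Let $\gamma_t=\eta\in(0,1)$. For all $t\ge1$,
\begin{equation}\label{eq:t2}
\E|f_{t+1}(x)-f_*(x)|^2\le\kappa e_1\exp(-2\eta t)+\frac{\eta\sigma^2}{2(1-\eta)}.
\end{equation}
In particular, let $\eta=\epsilon\vartheta/(8\kappa B)$ with $\epsilon>0$ and $\vartheta\in(0,1]$, where $c$ is small enough that $14\kappa(1-\eta)B\ge\sigma^2$. Then the error is at most $\epsilon$ whenever
\[
t\ge\frac{4\kappa B\log(8\kappa e_1/\epsilon)}{\vartheta\epsilon}.
\]
\end{theorem}

Since $B\to\infty$ as $c\to0$, the condition on $c$ can always be met. For $\eta\le\frac12$ it suffices that $7\kappa B\ge\sigma^2$, which does not involve $\epsilon$. So $O(\epsilon^{-1}\log\epsilon^{-1})$ steps reach accuracy $\epsilon$.

\begin{remark}\label{rem:lit}
Suppose that for each training input $x'$, the function $k_\omega(x',\cdot)$ is an $\cH$-valued random variable with $\E\|k_\omega(x',\cdot)\|^2\le K$. Then $s_t$ and $q_t$ may be computed from $f_t$ in place of $h_t$. For that algorithm both theorems hold with $\sigma=C\sqrt\kappa\,(\sqrt K+\sqrt\kappa+\epsilon')$, and Assumptions~\ref{a2} and \ref{a3} are not needed.
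\end{remark}

\section{Examples}\label{sec:ex}

These examples explain the form of the statements and are not used in the proof. We take $\ell(u)=u$, $b=0$, $\kappa=1$ and $C=\frac1{20}$. For this $\ell$, with $\mu=C\,\E[y\,k(x,\cdot)]$, the objective is $\frac12\|h-\mu\|^2+\epsilon'C\|h\|$ plus a constant, so
\begin{equation}\label{eq:star}
f_*=\bigl[1-\epsilon'C/\|\mu\|\bigr]_+\,\mu .
\end{equation}
In all the examples $|f_*|\le C<1$, so the hinge loss is positive at $f_*$.

\paragraph{The constants cannot be arbitrary.}
Let $\cX=\{x\}$, $k(x,x)=1$, $y=1$ and $\epsilon'=0$. Let $k_\omega(x,x)$ equal $\phi$ with probability $1/\phi$, and $0$ otherwise. The error $u_t=\E|f_t(x)-C|^2$ satisfies
\[
u_{t+1}=(1-\gamma_t)^2u_t+\gamma_t^2C^2(\phi-1).
\]
For a constant stepsize, $u_{t+1}\ge\eta^2C^2(\phi-1)$. As $\phi$ appears nowhere else in Theorem~4 of \cite{whg}, the constant $c$ must depend on it. For $\gamma_t=\theta/t$, the inequality $1-\theta/j\ge(1-1/j)^\theta$ gives
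\[
u_{t+1}\ge C^2\theta^2(\phi-1)\,t^{-2\theta}\sum_{i=1}^ti^{2\theta-2},
\qquad\text{so}\qquad
\liminf_{t\to\infty}t\,u_{t+1}\ge\frac{C^2\theta^2(\phi-1)}{2\theta-1}.
\]
For $\phi=11$ and $\theta=0.505$ this is $1000\,C^2\theta^2$, while $2Q_0^2+2Q_1^2<742\,C^2\theta^2$ for small $\beta_0$. So \eqref{eq:t1b} needs a lower bound on $\beta_0$ in general.

\paragraph{The norm cannot be arbitrary.}
For the Gaussian kernel on $\mathbb R^d$ with Fourier features, a nonzero $f_t$ is a trigonometric polynomial. It does not vanish at infinity, so it is not in $\cH$. Setting $\|f_t\|=\infty$ removes $\epsilon'$ from the update. By Theorem~\ref{t1} the limit is then $\mu$, which differs from \eqref{eq:star} when $\epsilon'>0$ and $\mu\ne0$. The $L^2(\mathbb P)$ norm also fails. If $\cX$ consists of $n$ training points with identity Gram matrix, this norm is $\|\cdot\|/\sqrt n$, and using it replaces $\epsilon'$ by $\sqrt n\,\epsilon'$ in \eqref{eq:star}.

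\paragraph{Assumption~\ref{a3} cannot be dropped.}
In the first example, take $\phi=2$ and $\theta<1$, and let $x$ carry both labels. On the event $y_1=1$, $y_2=-1$ we have $h_3(x)=\frac12C\theta(1-\theta-\epsilon')$. As $\epsilon'\uparrow1-\theta$ we get $|q_3|\to\infty$, while the conditional variance of $f_3(x)$ is at least $C^2\theta^2/4$. Hence the error of $f_4$ is unbounded.

\paragraph{Assumption~\ref{a3} can hold for small stepsizes.}
Suppose a unit vector $w\in\cH$ has $y\,w(x)\ge2\epsilon'$ on the training set, and $\gamma_t\le\frac12$ for $t\ge2$. Then $\langle w,h_{t+1}\rangle\ge2\gamma_t\epsilon'C$ for all $t\ge1$. This follows from \eqref{eq:h} by induction, since the bound at the previous step gives $q_t\ge0$. It implies Assumption~\ref{a3}.

\section{Conclusion}

After conditioning on the data, adv-SVM can be analyzed one step at a time, like a running average. Both convergence rates follow from the additivity of variance and the monotonicity of subgradients, with no estimate on the weights of past gradients.

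\appendix

\section{Detailed Proof of Convergence Rate}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem}]
\emph{Features.} Condition on the whole data sequence. Then $s_t$, $q_t$ and $h_t$ are constants, and the $\omega_t$ remain independent. Taking means in \eqref{eq:f} gives \eqref{eq:h}, so $f_t(x)$ has conditional mean $h_t(x)$, and $D_t$ is its expected conditional variance. Thus
\[
\E|f_t(x)-f_*(x)|^2=D_t+\E|h_t(x)-f_*(x)|^2\le D_t+\kappa A_t ,
\]
which is \eqref{eq:U}. The two terms in \eqref{eq:f} are conditionally independent, so their variances add. The first term vanishes for $t=1$. For $t\ge2$, Assumption~\ref{a3} gives $\min\{0,1-2\gamma_t\}\le q_t\le1-\gamma_t$, so $|q_t|\le r_t$. For the second term,
\[
\E_\omega k_\omega(x_t,x)^2\le\E_\omega\bigl[k_\omega(x_t,x_t)\,k_\omega(x,x)\bigr]\le\kappa\phi .
\]
This proves \eqref{eq:D}.

\emph{Data.} Put $p_t=Cs_t\bigl(\epsilon'h_t/\|h_t\|-y_tk(x_t,\cdot)\bigr)$. Then \eqref{eq:h} reads
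\begin{equation}\label{eq:step}
h_{t+1}-f_*=(1-\gamma_t)(h_t-f_*)-\gamma_t(p_t+f_*).
\end{equation}
The vector $p_t$ is a subgradient of $C\ell(m(\cdot\,;x_t,y_t))$ at $h_t$, so its mean $\bar p_t$ given the past is a subgradient of $L$ at $h_t$. By optimality, $-f_*$ is a subgradient of $L$ at $f_*$. Adding the two subgradient inequalities gives $\langle h_t-f_*,\bar p_t+f_*\rangle\ge0$. So the cross term in the square of \eqref{eq:step} has nonpositive mean, and
\begin{equation}\label{eq:sq}
A_{t+1}\le(1-\gamma_t)^2A_t+\gamma_t^2\,\E\|p_t+f_*\|^2 .
\end{equation}
Clearly $\|p_t\|\le C(\sqrt\kappa+\epsilon')$. Since $\ell$ is nondecreasing and $1$-Lipschitz, the subgradient inequality at $f_*$ gives
\begin{equation}\label{eq:fs}
\|f_*\|^2\le L(0)-L(f_*)\le C\,[\sqrt\kappa-\epsilon']_+\,\|f_*\| .
\end{equation}
Finally $\epsilon'\le\sqrt\kappa$, because Assumption~\ref{a3} gives $\gamma_1\epsilon'C\le\|h_2\|\le\gamma_1C\sqrt\kappa$. Hence $A_1=\|f_*\|^2\le C^2\kappa$ and $\|p_t+f_*\|\le2C\sqrt\kappa$, which proves \eqref{eq:A}.
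\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Here $D_1=0$, and $r_t=1-\gamma_t$ for $t\ge2$. So \eqref{eq:D} and \eqref{eq:A} give \eqref{eq:main} for all $t\ge1$. Let $M=\theta^2\sigma^2/(2\theta-1)$. We claim that $(t-\theta)U_t\le M$. This holds for $t=1$ because $U_1\le\sigma^2\le M$. If it holds for $t$, then
\[
U_{t+1}\le\frac{(t-\theta)M+(2\theta-1)M}{t^2}=M\,\frac{t-(1-\theta)}{t^2}\le\frac{M}{t+(1-\theta)},
\]
which is the claim for $t+1$. Thus $U_{t+1}\le M/t$, proving \eqref{eq:t1}. For \eqref{eq:t1b}, note that $\kappa Q_1^2\ge\kappa\beta_0^2/(2\theta-1)^2\ge M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Both $(1-\eta)^2$ and $(2\eta-1)^2$ are at most $1-2\eta(1-\eta)$. Summing the geometric series in \eqref{eq:D} and \eqref{eq:A}, with $D_1=0$ and $A_1=e_1$, gives
\[
U_{t+1}\le\kappa e_1(1-\eta)^{2t}+\frac{\eta^2\sigma^2}{2\eta(1-\eta)},
\]
and \eqref{eq:t2} follows. The condition on $t$ says that $2\eta t\ge\log(8\kappa e_1/\epsilon)$, so the first term of \eqref{eq:t2} is at most $\epsilon/8$. The second is at most $7\eta\kappa B\le7\epsilon/8$.
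\end{proof}

\section{Proofs of the Remarks}

\begin{proof}[Proof of Remark~\ref{rem:beta}]
For $\ell(u)=u$,
\[
p_t+f_*=\bigl(\mu-Cy_tk(x_t,\cdot)\bigr)+\bigl(f_*-\mu+\epsilon'Ch_t/\|h_t\|\bigr).
\]
Given the past, the first bracket has mean zero and second moment at most $C^2\kappa$. The second is constant, with norm at most $2\epsilon'C$ by \eqref{eq:star}. Using this in \eqref{eq:sq} gives \eqref{eq:t1} with $\sigma^2=C^2\kappa(\kappa+4\epsilon'^2+\phi)$. Since $Q_1^2\ge\beta/(2\theta-1)$ for every $\beta_0>0$, it remains to check that
\[
\kappa(\kappa+\phi)+4\kappa\epsilon'^2\le2(2\theta-1)(\kappa+\phi)^2+2\kappa(\kappa+\epsilon'+\theta\sqrt\kappa)^2 .
\]
Recall that $\epsilon'\le\sqrt\kappa$. For $\theta\ge\frac34$ the inequality holds term by term. For $\kappa=1$ and $\phi\le2$ it follows from $3+4\epsilon'^2\le2(\frac32+\epsilon')^2$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:lit}]
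Now $f_t\in\cH$. It satisfies \eqref{eq:step} with $h_t$ replaced by $f_t$ throughout and $k$ replaced by $k_{\omega_t}$ in $p_t$. As $s_t$ does not depend on $\omega_t$, the mean $\bar p_t$ is still a subgradient of $L$ at the current iterate. So \eqref{eq:sq} holds for $A_t=\E\|f_t-f_*\|^2$. By \eqref{eq:fs} and Minkowski's inequality, $A_1\le C^2\kappa$ and $\E\|p_t+f_*\|^2\le C^2(\sqrt K+\epsilon'+\sqrt\kappa)^2$. Hence $U_t=\kappa A_t$ bounds the error and satisfies \eqref{eq:main}, and the proofs of both theorems apply with $D_t=0$.
\end{proof}

\end{document}
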